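# Statistical Query Learning with Non-Constant Partition Classification Noise and Limits on Decision Tree Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Decatur showed that a statistical query (SQ) algorithm of tolerance $\tau$ can be run on data whose labels are flipped at a different, unknown rate in each of $k$ known regions. His simulation tries about $\tau^{-k}$ guesses for the rates, so $k$ must be constant. We show that under a fixed distribution this cost is necessary. For each fixed $k$, there is a class learnable under the uniform distribution from $k$ queries of tolerance $\tau$, for which an SQ learner of tolerance $\sigma$ on the noisy data needs $\Omega(\sigma^2\tau^{-k})$ queries. We then determine what it takes to allow more regions. Suppose the rates are at most a constant $\eta<1/2$, and a deterministic SQ algorithm still learns after an adversary deletes a fixed fraction $\alpha$ of the distribution. In the worst case over classes, the number of regions that can be handled in polynomial time is *constant* if $\alpha=0$, *logarithmic* if $0<\alpha<\eta/(1-\eta)$, and *any polynomial* if $\alpha\ge\eta/(1-\eta)$. The lower bounds are unconditional for SQ learners. They hold for all learners if sparse parities with inverse polylogarithmic noise are hard to learn.

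We also consider Decatur's proposal to wrap a search for the noise rates around ID3, CART or C4.5. We construct targets on which their splitting rules find an accurate shallow tree from noise-free uniform data. Under partition noise, SQ learning of these targets has cost exponential in the number of regions, even when all the rates are nearly equal.

## 1 Introduction

We study PAC learning [17] when the reliability of a label depends on the kind of example to which it is attached. In the classification noise model of Angluin and Laird [2], all labels are flipped at one rate, and Kearns [13] showed that every *statistical query* (SQ) algorithm can be made to tolerate such noise. Decatur [8] introduced *constant-partition classification noise* (CPCN), in which the labelled examples fall into $k$ known regions, each with its own unknown rate. He extended Kearns's theorem by running the SQ algorithm once for every vector of rates on a fine grid and testing the resulting hypotheses. For an algorithm of tolerance $\tau$ and fixed $k$, the grid has order $\tau^{-k}$ points. This is why his partitions have constant size. We ask whether the restriction can be removed.

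Ralaivola, Denis and Magnan [14] showed that, in the distribution-free setting, CPCN learnability is equivalent to learnability with uniform noise. A distribution-free learner can be run on each cell of the partition separately, so a large number of regions is no obstacle for it. But many SQ algorithms work only under a particular distribution, and so do the known guarantees for many uses of greedy tree induction. Decatur's simulation applies to them because it leaves the distribution unchanged. Other positive results assume that the noise rates are known [1], or that the algorithm is distribution-free and asks only correlational queries [6]. Lower bounds for Massart noise [10] use a pattern of noise that is hidden from the learner. We know of no earlier superpolynomial lower bound for an SQ learnable class and a known partition into polynomially many regions.

We first show that Decatur's exponent $k$ is optimal for SQ learners, up to an additive constant, when the distribution is fixed. We then interpolate between fixed-distribution and distribution-free learning. Call an SQ algorithm *$\alpha$-robust* if it learns under every distribution obtained by deleting an $\alpha$ fraction of the given one. For noise rates at most $\eta$ and examples with $n$ attributes, there are exactly three regimes.

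| Robustness of the noise-free algorithm | Regions that can always be handled in polynomial time |
|---|---|
| $\alpha=0$ | $O(1)$, but not $\omega(1)$ |
| $0<\alpha<\eta/(1-\eta)$ | $O(\log n)$, but not $\omega(\log n)$ |
| $\alpha\ge\eta/(1-\eta)$ | any polynomial number |

If the regions do not depend on the label, the threshold is $\eta$ instead. The $O(1)$ entry is Decatur's theorem, and we prove the others. The positive entries simulate deterministic SQ algorithms. The negative entries concern classes that we construct under the uniform distribution. They are unconditional for SQ learners and extend to all learners under an assumption on sparse noisy parities. We give the models in Section 2 and the precise statement in Section 3.

In Section 4 we prove the lower bounds. The target looks random to anyone who lacks a key, and the key is written in the fractions of negative examples in the regions. Suitable noise rates make the observed fractions independent of the key. Concepts that carry an encoding of their own key appear in work of Decatur, Goldreich and Ron [9]. Blanc, Huang, Malkin and Servedio [4] use such concepts, with error-correcting codes, to separate two adversarial noise models under a fixed distribution. Our noise has only $k$ free parameters with which to erase the key.

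In Section 5 we prove the matching upper bounds. The simulation deliberately overestimates the noise. We show that the over-corrected statistics either reveal a negative probability, which lets us lower an estimate, or agree with noise-free data from which some examples have been deleted. This combines the maximal denoising idea of Scott, Blanchard and Handy [16] with an argument in the style of the dense model theorem [15].

Finally, in Section 6 we show that the exponential lower bound persists when the noise-free algorithm is greedy decision tree induction, the application proposed in [8].

## 2 SQ and Partition Noise Models

Examples lie in $X=\{0,1\}^n$ and labels in $\{\pm1\}$. For a target $f$ in a class $\mathcal F$ and a distribution $D$, the *error* of $h$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$. For a possibly signed measure $Q$ we write $Q[\phi]$ for the integral of $\phi$.

A statistical query is a function $\phi:X\times\{\pm1\}\to[0,1]$. An answer of tolerance $\tau$ is any number within $\tau$ of $\mathbb E_D\,\phi(x,f(x))$. As in Kearns's basic definition [13], a noise-free *SQ algorithm* is deterministic and reaches error $\varepsilon$ for every sequence of valid answers. Its running time, its inverse tolerance, and the time to evaluate its queries and hypothesis are polynomial in $n$ and $1/\varepsilon$.

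In *partition noise*, $X\times\{\pm1\}$ is divided into $k$ known, efficiently recognizable regions. We draw $x\sim D$ and flip the label $f(x)$ at the rate of the region containing $(x,f(x))$. The rates are unknown and are chosen together with the target. The learner knows an upper bound $\eta<1/2$ on them, and we put $\gamma=1/2-\eta$. The partition is *label-independent* if $(x,+1)$ and $(x,-1)$ always lie in the same region.

Let $P$ be the distribution of noisy labelled examples. A *noisy SQ learner* asks for values $P[\phi]$, and we denote its tolerance by $\sigma$. It may be randomized, and must succeed with probability $2/3$. An efficient noisy SQ learner can be implemented by sampling from $P$. Decatur's simulation, including its testing stage, can be run as a noisy SQ learner.

For general learners we use the following problem. A *$\rho$-noisy parity sample* for $s\in\mathbb F_2^N$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e$ is an independent bit equal to $1$ with probability $\rho$.

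**Assumption 1** *Let $t(N)=O(\log N)$ be efficiently computable and tend to infinity. No polynomial time algorithm recovers every $s$ of Hamming weight $t(N)$, with probability $2/3$, from noisy parity samples with $\rho=1/\log^2N$.*

The best algorithms we know of for this problem take time $N^{\Omega(t)}$ [7, 18].

## 3 Robustness to Deletion

**Definition 1** *A distribution $D'$ is an* $\alpha$-thinning *of $D$ if $D'(x)\le D(x)/(1-\alpha)$ for all $x$. An SQ algorithm for $\mathcal F$ is* $\alpha$-robust under $D$ *if, for every $f\in\mathcal F$ and every $\alpha$-thinning $D'$, it reaches error $\varepsilon$ under $D'$ when its queries are answered under $D'$.*

Thus $\alpha=0$ is learning under the fixed distribution $D$, while a distribution-free algorithm is $\alpha$-robust for every $\alpha<1$ and every $D$. Define

$$\alpha^*=\begin{cases}\eta/(1-\eta)&\text{for general partitions,}\\ \eta&\text{for label-independent partitions.}\end{cases}$$

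**Theorem 1** *Fix constants $0<\eta<1/2$ and $0\le\alpha<1$, and let $k(n)$ be efficiently computable and polynomially bounded. Consider the statement: every class with an $\alpha$-robust SQ algorithm under a distribution $D$ is learnable under $D$ in polynomial time, with partition noise of rates at most $\eta$ on any $k(n)$ known regions.*

*(a) If $\alpha=0$, it holds for $k=O(1)$ and fails for $k=\omega(1)$.*

*(b) If $0<\alpha<\alpha^*$, it holds for $k=O(\log n)$ and fails for $k=\omega(\log n)$.*

*(c) If $\alpha\ge\alpha^*$, it holds.*

*The positive parts are achieved by noisy SQ learners. The failures occur for uniform $D$ and constant error. They are unconditional for noisy SQ learners, and apply to all learners under Assumption 1.*

We will need hypothesis testing on a set $C\subseteq X$. Write $\mathrm{err}_C(h)=\Pr_D[x\in C,\ h(x)\ne f(x)]$.

**Lemma 1** *Suppose a list contains a hypothesis with $\mathrm{err}_C\le2\varepsilon'$. Estimate $P[x\in C,\ h(x)\ne y]$ to within $\varepsilon'$ for each $h$ in the list. The hypothesis with the least estimate has $\mathrm{err}_C\le2\varepsilon'/\gamma$.*

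**Proof:** If $e(x)$ is the flip rate at $x$, the estimated quantity exceeds its value at $f$ by $\mathbb E_D[1_C\,1_{h\ne f}\,(1-2e(x))]$. This excess lies between $2\gamma\,\mathrm{err}_C(h)$ and $\mathrm{err}_C(h)$. For the selected hypothesis it is at most $4\varepsilon'$. □

The corresponding statement in [8] omits the factor $1/\gamma$, which is needed when the rates differ. Restoring it does not affect polynomial learnability.

## 4 Lower Bounds from Masked Families

All our hard classes have the following form.

**Definition 2** *A* family *consists of a set of keys $S\subseteq\mathbb F_2^N$, integers $d$ and $r$, a set of cells, and a linear map $L_i:\mathbb F_2^N\to\mathbb F_2^d$ for each cell $i$. For each cell $i$ and symbol $v\in\mathbb F_2^d$, it specifies a multiple $p_{i,v}\in[0,1]$ of $2^{-r}$ and two rates $e^+_{i,v},e^-_{i,v}\le\eta$.*

*An example is a uniformly random string. It consists of control bits, which select a cell by a known rule, and one block $(A_{i,v},c_{i,v})\in\mathbb F_2^{r\times N}\times\mathbb F_2^r$ for each pair $(i,v)$.*

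*For a key $s$ and an example in cell $i$, put $v=L_is$ and call $u=A_{i,v}s+c_{i,v}$ the* hidden string. *The target $f_s$ equals $-1$ exactly when $u$, read as a binary integer, is less than $2^rp_{i,v}$. Positive and negative labels in the cell are flipped at rates $e^+_{i,v}$ and $e^-_{i,v}$ respectively.*

*The family is* masked *if, for each $i$, the quantity*

$$m_i=p_{i,v}(1-e^-_{i,v})+(1-p_{i,v})e^+_{i,v}\tag{1}$$

*does not depend on $v$.*

The noise is partition noise with two regions per cell. If $e^+=e^-$ throughout, one label-independent region per cell suffices. The regions do not depend on $s$.

Let $P_s$ be the noisy distribution for key $s$. Let $P_0$ be the distribution in which $x$ is uniform and the label in cell $i$ is $-1$ with probability $m_i$, independently of the rest of $x$. Put

$$\varepsilon_0=\min_{s\in S}\ \mathbb E_i\,\min(p_{i,L_is},\,1-p_{i,L_is}),$$

where $i$ is the cell of a random example.

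Two functions will be useful. For $x$ in cell $i$ and $v=L_is$, define

$$\Gamma_s(x)=1[f_s(x)=-1]-p_{i,v},\qquad \Lambda_s(x)=P_s[y=-1\mid x]-m_i=(1-e^+_{i,v}-e^-_{i,v})\,\Gamma_s(x).\tag{2}$$

Inner products are taken under the uniform distribution. Since $1[h\ne f_s]=1[h=-1]+h\cdot1[f_s=-1]$, every hypothesis satisfies

$$\Pr[h\ne f_s]\ge\varepsilon_0+\langle h,\Gamma_s\rangle.\tag{3}$$

The first lemma applies the usual orthogonality argument for statistical queries [5].

**Lemma 2** *A noisy SQ learner of tolerance $\sigma$ that reaches error at most $\varepsilon_0-\sigma$ on every target of a masked family makes at least $2\sigma^2|S|-1$ queries.*

**Proof:** Fix the control bits and two keys $s\ne s'$. Their hidden strings are independent. Indeed, either they come from different blocks, or they are $As+c$ and $As'+c$ for uniform $(A,c)$. Given the control bits, $\Gamma_s$ and $\Lambda_s$ are mean-zero functions of the hidden string. Hence $\{\Gamma_s\}$ and $\{\Lambda_s\}$ are orthogonal systems, with squared norms at most $1/4$.

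Fix the learner's coins and answer each of its $q$ queries $\phi$ by $P_0[\phi]$. We have

$$P_s[\phi]-P_0[\phi]=\langle\phi(\cdot,-1)-\phi(\cdot,+1),\ \Lambda_s\rangle.$$

By Bessel's inequality, each answer is invalid for at most $1/(4\sigma^2)$ keys. By (3) and the same inequality, the final hypothesis has error at most $\varepsilon_0-\sigma$ for at most $1/(4\sigma^2)$ keys.

Now use the oracle that answers $P_0[\phi]$ whenever this is valid. For each setting of its coins, the learner succeeds on at most $(q+1)/(4\sigma^2)$ keys. This number must be at least $2|S|/3$. □

The second lemma treats arbitrary learners. Its difficulty is that the noise rates and the thresholds $p_{i,v}$ depend on the unknown key. We handle this with linear manipulations of parity samples, of the kind used for key-dependent encryption in [3]. We assume the family's tables are efficiently computable, as they are below.

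**Lemma 3** *Suppose all rates of a masked family lie in $[r\rho,\eta]$, where $\rho>0$. Suppose a learner reaches error at most $\varepsilon_0-\sigma$ from noisy examples in time $T$, which also bounds the time to evaluate its hypothesis. Then any $s\in S$ can be recovered from $\rho$-noisy parity samples in time $T\cdot\mathrm{poly}(n,2^r,1/\sigma,1/\gamma,\log T)$.*

**Proof:** We first generate an example from $P_s$ without knowing $s$. Draw the control bits, let $i$ be the cell, and draw a label $y$ that is $-1$ with probability $m_i$. Fill the blocks of other cells uniformly.

For each symbol $v$, let $F_v(u)$ be the probability of observing the label $-1$ in cell $i$ when the symbol is $v$ and the hidden string is $u$. By (1), $F_v$ has mean $m_i$. By the assumption on the rates,

$$|F_v-\tfrac12|\le\tfrac12-r\rho\le\tfrac12(1-2\rho)^r.$$

Let $\mathsf N$ be convolution with $r$ independent noise bits of rate $\rho$. Its inverse preserves constants and means, and has norm $(1-2\rho)^{-r}$ on $\ell_\infty$. So $G_v=\mathsf N^{-1}F_v$ takes values in $[0,1]$ and has mean $m_i$.

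Independently for each $v$, draw $u_v$ with density $G_v/m_i$ if $y=-1$, and with density $(1-G_v)/(1-m_i)$ otherwise. These densities are relative to the uniform distribution. Stack $r$ fresh parity samples as $(A',b)$, so that $b=A's+e$. Draw a uniform $R\in\mathbb F_2^{r\times d}$ and set

$$A_{i,v}=A'+RL_i,\qquad c_{i,v}=b+u_v+Rv.$$

Then $A_{i,v}$ is uniform and independent of $(y,u_v,e,R)$, and

$$A_{i,v}s+c_{i,v}=u_v+e+R(L_is+v).$$

If $v\ne L_is$, the last term is uniform, so the block is uniform given $y$. If $v=L_is$, the hidden string is $u_v+e$. Its density is $F_v/m_i$ given $y=-1$, and $(1-F_v)/(1-m_i)$ given $y=+1$. The blocks are independent given $y$, so the example has distribution $P_s$. Rounding the sampling probabilities causes negligible error. If the parity labels $b$ are replaced by independent uniform bits, the same procedure produces $P_0$.

Run the learner on generated examples for at most $T$ steps to obtain $h$. On fresh examples, estimate

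$$\mathbb E\big[1[x\in\text{cell }i]\;h(x)\,(1[y=-1]-m_i)\big]$$

for every cell $i$. Under $P_0$ these quantities vanish. Under $P_s$, if the learner succeeds, then (3) gives $\langle h,\Gamma_s\rangle\le-\sigma$. There are at most $n$ cells, so by (2) one of the quantities is at most $-2\gamma\sigma/n$. With repetition, we therefore distinguish parity labels from uniform labels with high probability.

To find $s_j$, add a fresh uniform bit to coordinate $j$ of every parity sample, leaving its label alone. If $s_j=0$, the distribution is unchanged. If $s_j=1$, the labels become uniform and independent. The distinguisher decides which case holds. □

We use two key sets. Each has an injective linear *digest* $s\mapsto\hat s\in\mathbb F_2^\lambda$ that can be inverted efficiently.

- *Dense keys:* $N=\lambda$, $S=\mathbb F_2^\lambda$ and $\hat s=s$.
- *Sparse keys:* $N+1$ is a power of two, $S$ consists of the vectors of weight $t<N/2$, and $\lambda=t\log_2(N+1)$. Here $\hat s$ is the syndrome of $s$ for the binary $t$-error-correcting BCH code, and BCH decoding inverts the digest on $S$.

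By a *nearly uniform* index in $[\ell]$ we mean a uniform $\lceil\log_2\ell\rceil$-bit integer reduced modulo $\ell$. Each value has probability between $1/(2\ell)$ and $2/\ell$.

**Theorem 2** *Let $k\ge1$, let $M\ge2$ be a power of two, and let $0<\beta\le\eta/2$. There are a class on $O(k^2M\log^2(M/\beta))$ attributes and a label-independent partition into $k$ regions with the following properties under the uniform distribution.*

*(i) Without noise, $k$ non-adaptive queries of tolerance $\tau=\Theta(\beta^2/(kM))$ identify the target.*

*(ii) With unknown rates in $[\eta-\beta,\eta]$, a noisy SQ learner of tolerance $\sigma$ needs at least $2\sigma^2M^k-1$ queries to reach error $1/2-\beta-\sigma$.*

**Proof:** Take $d=\log_2M$ and dense keys with $\lambda=kd$. There are $k$ cells, chosen nearly uniformly. Let $L_is$ be the $i$-th group of $d$ bits of $\hat s$, read as an integer $v\in[0,M)$. Put $J=\lceil M/\beta\rceil$, let $r$ be least with $2^r\ge2J/\beta$, and set

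$$p_{i,v}=\frac12-\frac{J+v}{2^r},\qquad 1-2e^\pm_{i,v}=2\gamma\,\frac{J+M}{J+v}.$$

Then $\eta-e^\pm_{i,v}=\gamma(M-v)/(J+v)$ lies in $[0,\beta]$. The family is masked, with $m_i=1/2-2\gamma(J+M)2^{-r}$, and $\varepsilon_0\ge1/2-\beta$. Lemma 2 gives (ii).

For (i), ask for the probability of a negative example in each cell. The possible values are at least $1/(2k2^r)$ apart. So tolerance $1/(5k2^r)$ determines every $L_is$, and hence $s$. □

For fixed $k$, $\eta$ and $\beta$, the lower bound is $\Omega(\sigma^2\tau^{-k})$. Decatur's simulation makes $O(\tau^{-k})$ runs and has $\sigma=\Theta(\tau)$. At that tolerance, its exponent cannot be reduced below $k-2$.

The algorithm in (i) reads small differences between biases, which a little deletion destroys. To withstand deletion up to $\alpha^*$, we instead write the key in the locations of cells that contain no negative examples. We use the following result [11, 12].

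**Fact 1** *For every constant $\xi>0$ there are linear codes $\mathrm{Enc}:\mathbb F_2^\lambda\to\mathbb F_2^\ell$ with $\ell=O(\lambda)$, constructible in polynomial time, for which one can list in polynomial time all messages whose encodings lie within relative distance $1/2-\xi$ of a given word.*

**Theorem 3** *Fix $\eta$ and $\alpha<\alpha^*$, for either kind of partition. There is a constant $\varepsilon_0>0$ such that, for all large $\lambda$, some class on $O(\lambda^2)$ attributes has the following properties under the uniform distribution.*

*(i) It has an $\alpha$-robust SQ algorithm.*

*(ii) With noise of rates at most $\eta$ on a known partition of that kind into $O(\lambda)$ regions, a noisy SQ learner of tolerance $\sigma$ needs at least $2\sigma^22^\lambda-1$ queries to reach error $\varepsilon_0-\sigma$.*

**Proof:** Choose a dyadic constant $\nu\in(\alpha,\alpha^*)$ with denominator $2^r$. Choose a constant $d$ so large that

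$$\kappa=\nu(1-2^{-d})-\alpha>0.$$

Use dense keys, identify $\mathbb F_2^\lambda$ with the field of that size, and fix $\omega_1,\dots,\omega_d$ linearly independent over $\mathbb F_2$. Take the code of Fact 1, with a constant $\xi$ specified below, and define

$$V_j(s)=\big(\mathrm{Enc}(\omega_1\hat s)_j,\dots,\mathrm{Enc}(\omega_d\hat s)_j\big).$$

There are $K=\ell2^d$ cells $(j,b)$, with $j\in[\ell]$ nearly uniform and $b\in\mathbb F_2^d$ independent and uniform. The linear map of cell $(j,b)$ is $V_j$. Call the cell *pure* if $V_j(s)=b$, and *mixed* otherwise.

Let $e_0>0$ be a small constant. A mixed cell has $p=\nu$ and $e^+=e_0$. It has $e^-=\eta$ for general partitions, and $e^-=e_0$ for label-independent ones. Put $m=\nu(1-e^-)+(1-\nu)e_0$. Since $\nu<\alpha^*$, in both cases $e_0\le m\le\eta$ once $e_0$ is small enough. A pure cell has $p=0$ and $e^+=e^-=m$.

The family is masked, and $\varepsilon_0=(1-2^{-d})\min(\nu,1-\nu)$. Lemma 2 gives (ii).

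For (i), let $D'$ be an $\alpha$-thinning of the uniform distribution. Negative examples have uniform measure $\nu(1-2^{-d})$, so their measure under $D'$ is at least $\kappa$. Ask for the probability of a negative example in each cell, with tolerance $\kappa/(4K)$. Let $U$ be the set of cells whose answer exceeds this tolerance.

No pure cell is in $U$. The cells outside $U$ contain negative mass at most $\kappa/2$ in total. Every cell has $D'$-mass at most $2/((1-\alpha)K)$. Therefore

$$|U|\ge\delta K,\qquad\text{where }\delta=\kappa(1-\alpha)/4.$$

Write the Fourier expansion $1[(j,b)\in U]=\sum_{a\in\mathbb F_2^d}t_j(a)(-1)^{a\cdot b}$. The coefficients are multiples of $2^{-d}$ in $[-1,1]$, and the average of $t_j(0)$ over $j\in[\ell]$ is at least $\delta$. The expansion vanishes at $b=V_j(s)$. Hence some $a\ne0$ satisfies

$$\frac1\ell\sum_j(-t_j(a))\,(-1)^{\mathrm{Enc}(\omega_a\hat s)_j}\ge\delta2^{-d},\qquad\text{where }\omega_a=\sum_la_l\omega_l\ne0.$$

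For $\theta$ uniform in $[-1,1]$, the mean of $\mathrm{sign}(-t_j(a)-\theta)$ is $-t_j(a)$. So one of the at most $2^{d+1}$ words $(\mathrm{sign}(-t_j(a)-\theta))_j$ lies within relative distance $1/2-\delta2^{-d-1}$ of the codeword of $\omega_a\hat s$, written in signs.

Set $\xi=\delta2^{-d-1}$. For every $a\ne0$, list decode all these words, divide each message by $\omega_a$, and invert the digest. This gives a polynomial list of keys containing $s$. Ask for the error of each corresponding concept with tolerance $\varepsilon/2$, and output one whose answer is at most $\varepsilon/2$. □

**Proof of the negative parts of Theorem 1:** The two noise-free algorithms use only that the digest is linear and efficiently invertible. So both constructions also work with sparse keys.

Given $n$, let $M$ be the largest power of two not exceeding $n^{1/3}$, and put $N=M-1$. For (a), use the construction of Theorem 2 with $\beta=\eta/2$, with $t=\min(k(n),\log_2M)$ regions and keys of weight $t$. For (b), use the construction of Theorem 3 with keys of weight

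$$t=\min(\lfloor ck(n)/\log n\rfloor,\ \log_2M).$$

For a small enough constant $c$, it has at most $k(n)$ regions.

Both constructions use $o(n)$ attributes. Pad them with irrelevant attributes and empty regions. Robustness is preserved, since a marginal of a thinning is a thinning of the marginal.

In both cases $t\to\infty$, so $|S|=\binom Nt=n^{\omega(1)}$. Lemma 2 rules out efficient noisy SQ learning to error $\varepsilon_0/2$. The rates are bounded below by a positive constant and $r=O(\log N)$, so Lemma 3 applies with $\rho=O(1/\log^2N)$. A parity instance of any length can be padded to length $M-1$ while at most doubling its length. A polynomial time learner would therefore contradict Assumption 1. □

## 5 Partition Noise Learning from Robust SQ Algorithms

Decatur's proof works for one distribution at a time, so it gives the positive part of Theorem 1(a). The remaining positive parts follow from the next theorem.

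**Theorem 4** *Suppose $\mathcal F$ has an $\alpha$-robust SQ algorithm under $D$, with $\alpha>0$. Then $\mathcal F$ is learnable under $D$ with noise on $k$ known regions, by a noisy SQ learner of inverse polynomial tolerance, in time $H\cdot\mathrm{poly}(n,k,1/\varepsilon,1/\gamma)$. Here $H=1$ if $\alpha\ge\alpha^*$, and otherwise*

$$H=\Big(1+\frac1\alpha\ln\frac1{2\gamma}\Big)^k.$$

We may assume $\alpha\le\alpha^*$, so that $B=1/(1-\alpha)\le1/(2\gamma)$. As in [8], divide $X$ into $K\le k^2$ cells according to the regions containing $(x,+1)$ and $(x,-1)$. Each cell $C$ has a pair $e=(e_+,e_-)$ of true rates.

For a candidate pair $a\in[0,\eta]^2$, Decatur's correction formula defines a signed measure on $C\times\{\pm1\}$:

$$Q^a_C(x,y)=\frac{P(x,y)-a_{-y}D(x)}{1-a_+-a_-}.\tag{4}$$

The measure $Q_C^e$ is the noise-free distribution restricted to $C$. For every $a$ we have $Q^a_C(x,+1)+Q^a_C(x,-1)=D(x)$, and $Q_C^a$ has total absolute mass at most $1/\gamma$. Since $D$ is the marginal of $P$, integrals against $Q_C^a$ can be estimated by noisy queries.

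We need two further properties. First, $P(x,y)\ge e_{-y}D(x)$, and so

$$a_{-y}\le e_{-y}\quad\Longrightarrow\quad Q^a_C(\cdot,y)\ge0.\tag{5}$$

Second, for pairs $a,b$ put $\theta_y=(a_y-b_y)/(1-b_+-b_-)$. Substitution in (4) gives $Q_C^b(x,y)=(1-\theta_y)Q_C^a(x,y)+\theta_{-y}Q_C^a(x,-y)$. Equivalently,

$$Q^b_C[\psi]=Q^a_C\big[(1-\theta_y)\psi(x,y)+\theta_y\psi(x,-y)\big].\tag{6}$$

Say that $a$ *dominates* $b$ if $0\le\theta_y\le\alpha$ for both labels. Our candidate rates lie on a grid $\{0,\Delta,2\Delta,\dots,\eta\}$ with inverse polynomial spacing $\Delta$.

**Lemma 4** *There is a noisy SQ procedure that takes a cell $C$, a grid pair $a$, queries $\phi_0,\dots,\phi_q$ and an accuracy $\delta\le1$. Its time and inverse tolerance are polynomial in the size of its input and in $1/\delta$, $1/\Delta$ and $1/\gamma$. It either reports a label $y$ for which $a_y>e_y$, or accepts. If it accepts, then for every grid pair $b$ dominated by $a$ there is a function $w$ with values in $[0,B]$ such that*

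$$|Q^b_C[w\phi_j]-Q^a_C[\phi_j]|\le\delta\quad\text{for all }j.$$

**Proof:** Let $\phi=(\phi_0,\dots,\phi_q)$, $V=1+2B\sqrt{q+1}/\gamma$ and $T=\lceil4(V^2+10)/\delta^2\rceil$. For each grid pair $b$ dominated by $a$ we run a perceptron-style iteration. Start with $z_1=0\in\mathbb R^{q+1}$. In round $t\le T$, put

$$g_t=\langle z_t,\phi\rangle,\qquad\psi_t=1[g_t>0],\qquad v_t=Q^a_C[\phi]-B\,Q^b_C[\psi_t\phi].$$

Obtain an estimate $\tilde v_t$ within Euclidean distance $1/(TV)$ of $v_t$, and set $z_{t+1}=z_t+\tilde v_t$. Then $\|\tilde v_t\|\le V$ and $\|z_t\|\le TV$.

Let $g_t^+$ and $g_t^-$ be the positive and negative parts of $g_t$, and define

$$G_t(x,y)=g_t^-(x,y)+B(\alpha-\theta_y)\,g_t^+(x,y)+B\theta_y\,g_t^+(x,-y).$$

This function is polynomially bounded. It is nonnegative because $a$ dominates $b$. By (6) and $B(1-\alpha)=1$,

$$Q^a_C[G_t]=B\,Q^b_C[g_t^+]-Q^a_C[g_t]=-\langle z_t,v_t\rangle.\tag{7}$$

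For each label $y_0$, estimate $Q^a_C[G_t\cdot1[y=y_0]]$ to within $1$. If an estimate is below $-1$, the true value is negative. Then (5) shows that $a_{-y_0}>e_{-y_0}$, and we report $-y_0$. If this never happens, for any $b$ or $t$, we accept.

In that case $Q^a_C[G_t]\ge-4$ in every round, so (7) gives $\langle z_t,\tilde v_t\rangle\le5$. Hence $\|z_{T+1}\|^2\le T(V^2+10)$, and

$$\Big\|\frac1T\sum_tv_t\Big\|\le\sqrt{\frac{V^2+10}T}+\frac1{TV}\le\delta.$$

The function $w=\frac BT\sum_t\psi_t$ has the required property. □

**Proof of Theorem 4:** Let $\mathcal A$ be the robust algorithm run with accuracy $\varepsilon'=\varepsilon\gamma/(2K)$, and let $\tau\le1$ be its tolerance. Put $\delta=\tau/(3K)$ and choose $\Delta\le2\gamma\delta/B$. Let $b_C^*$ be the true pair of cell $C$, rounded down to the grid.

*Initial estimates.* We list at most $H$ assignments of grid pairs $a_C$ to the cells, such that in one of them every $a_C$ dominates $b_C^*$.

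If $\alpha=\alpha^*$, take $a_C=(\eta,\eta)$. For any pair $b$ we have

$$\theta_y\le\frac{\eta-b_y}{1-\eta-b_y}\le\frac\eta{1-\eta}.$$

For a label-independent partition the two entries of $b=b_C^*$ are equal, and $\theta_y=(\eta-b_y)/(1-2b_y)\le\eta$.

If $\alpha<\alpha^*$, say that a grid value $a$ covers a grid value $b$ when $0\le a-b\le\alpha(1/2-b)$. Repeatedly select the largest uncovered value. Each selection multiplies $1/2-a$ by more than $1/(1-\alpha)$, so at most $1+\alpha^{-1}\ln(1/(2\gamma))$ values cover the grid. List all assignments of these values to the $k$ regions. Covering implies domination, because $1-b_+-b_-\ge1/2-b_y$.

*The simulation.* For every listed assignment, every cell $C_0$ and every grid pair $b_0$, replace $a_{C_0}$ by $b_0$ and do the following.

1. Run $\mathcal A$, answering each query $\phi$ by an estimate of $\sum_CQ_C^{a_C}[\phi]$ that is accurate to within $\delta$. Stop it if it tries to exceed its resource bounds.
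2. Apply Lemma 4 to every cell $C\ne C_0$, with the queries just asked and with $\phi_0\equiv1$.
3. If a label $y$ is reported for some $C$, lower that entry of $a_C$ by $\Delta$ and return to step 1. Otherwise save the output of $\mathcal A$, if any.

An entry is lowered only when it exceeds the true rate. So there are at most $2K\eta/\Delta$ restarts, and a pair that dominates $b_C^*$ continues to do so.

*Correctness.* Fix $C_0$. Consider the last run made with the dominating assignment and with $b_0=b^*_{C_0}$. For $C\ne C_0$, let $w_C$ be the function that Lemma 4 provides for $b_C^*$. Put $w_{C_0}\equiv1$. Define a measure by

$$W(x)=D(x)\,w_C(x,f(x))\qquad(x\in C),$$

and label its points by $f$. Then $W\le BD$ everywhere, and $W=D$ on $C_0$.

Apply (6) to the pairs $e$ and $b_C^*$. It shows that $Q_C^e$ and $Q_C^{b_C^*}$ differ by at most $D(C)B\Delta/(2\gamma)\le\delta D(C)$ on any function with values in $[0,B]$. So every query of the run, and also $\phi_0$, satisfies

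$$\Big|W[\phi_j]-\sum_CQ_C^{a_C}[\phi_j]\Big|\le\delta+(K-1)\delta=K\delta.$$

In particular $|W(X)-1|\le K\delta$.

If $W(X)>1$, scale $W$ down to mass $1$. If $W(X)<1$, increase it to mass $1$ while keeping it below $BD$. The result is an $\alpha$-thinning $D'$ with $\|D'-W\|_1\le K\delta$, and with $D'\ge D/2$ on $C_0$.

Every answer given to $\mathcal A$ in this run is within $2K\delta+\delta\le\tau$ of its noise-free value under $D'$. The run is thus a legal execution for $f$ and $D'$. It was therefore not stopped, and its output has error at most $\varepsilon'$ under $D'$. This output has $\mathrm{err}_{C_0}\le2\varepsilon'$ under $D$.

Finally, use Lemma 1 to select one saved hypothesis for each cell, and predict with it on that cell. The total error is at most $2K\varepsilon'/\gamma=\varepsilon$. □

## 6 Decision Tree Induction with Many Regions

Greedy tree induction splits each node on an attribute of largest *gain*, which is the decrease in a strictly concave impurity function. Entropy gives the rule of ID3, and the Gini index gives that of CART. For uniform binary attributes, the gain ratio of C4.5 ranks attributes exactly as ID3 does.

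Decatur proposed to guess the noise rates, compute corrected gains, and test the resulting trees. The next theorem shows that no noisy SQ learner can avoid the exponential cost of this search.

**Theorem 5** *Let $t\ge1$, let $M\ge2$ be a power of two, and let $0<\beta\le\eta/2$. There are a class on $O(t^2M^2\log(M/\beta))$ attributes and a label-independent partition into $3t+1$ regions with the following properties under the uniform distribution.*

*(i) Greedy induction with exact noise-free gains, grown to depth $t$ and labelled by majority, has error at most $\beta$. This holds for every strictly concave impurity and every way of breaking ties.*

*(ii) With unknown rates in $[\eta-\beta,\eta]$, a noisy SQ learner of tolerance $\sigma$ needs at least $2\sigma^2M^t-1$ queries to reach error $1/2-\beta-\sigma$.*

*(iii) Let $\eta$ and $\beta$ be constant, and let $t(M)=O(\log M)$ be efficiently computable and tend to infinity. Under Assumption 1, no polynomial time learner reaches error $1/2-2\beta$ with such noise.*

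**Proof:** *A masked family.* A key $s\in\mathbb F_2^{tM}$ consists of $t$ groups of $M$ bits, with a single $1$ in each group. Let $v_j\in[0,M)$ be its position in group $j$. The binary expansion of $v_j$ is a linear function of $s$.

There are $3t$ *key cells* $(j,l)$, with $l\in\{1,2,3\}$ and symbol $v_j$. Each has mass $\mu$, the largest power of two with $3t\mu\le\beta$. The remaining mass belongs to a *main cell*, which has symbol $0$, $p=1/2$ and rate $\eta$.

Put $J=\lceil4M^2/\beta\rceil$, let $r$ be least with $2^r\ge2J/\beta$, and define

$$a_1(v)=J-v^2,\qquad a_2(v)=J+v,\qquad a_3(v)=J.$$

In cell $(j,l)$ with symbol $v$, set

$$p=\frac12-\frac{a_l(v)}{2^r},\qquad1-2e^\pm=2\gamma\,\frac{J+M}{a_l(v)}.$$

As in Theorem 2, the family is masked and $\varepsilon_0\ge1/2-\beta$. Also $0\le\eta-e^\pm\le\gamma(M+M^2)/(J-M^2)\le\beta$. We represent each control bit as the exclusive-or of two attributes of its own.

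*A public sign.* Our targets are $g_s=\zeta f_s$, for a known function $\zeta:X\to\{\pm1\}$. Multiplying labels by $\zeta(x)$ commutes with label-independent noise, so Lemmas 2 and 3 apply to $\{g_s\}$ as well.

Let $z=(z_{j,v})\in\{\pm1\}^{tM}$ be the matrix row, written in signs, that determines the leading hidden bit of the main cell. On that cell, $f_s$ equals $\prod_jz_{j,v_j}$ times a sign determined by the offset bit. Let $\zeta$ be this sign, so that $g_s=\prod_jz_{j,v_j}$ there.

On cell $(j,l)$, further control bits choose a uniform pointer $v\in[0,M)$ and a sign $\xi$ with conditional mean $b_l(v)/Z$. Here

$$b_1(v)=J,\qquad b_2(v)=2vJ,\qquad b_3(v)=-2vJ-v^2,$$

and $Z$ is the least power of two bounding all $|b_l(v)|$. Put $\zeta=\xi z_{j,v}$.

Direct expansion gives $\sum_la_l(v_j)b_l(v)=J\,(J-(v-v_j)^2)$. The hidden strings of the key cells are independent of $z$ and of the control bits. Consequently

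$$\mathbb E[g_s\mid z]=(1-3t\mu)\prod_jz_{j,v_j}+c\sum_{j,v}\big(J-(v-v_j)^2\big)z_{j,v},\qquad c=\frac{2\mu J}{MZ2^r}.\tag{8}$$

Each coefficient in the sum is positive. Each is contributed by three cells of mass $\mu$, so $cJ\le3\mu\le\beta$.

*The greedy choices.* Call $z_{1,v_1},\dots,z_{t,v_t}$ the *relevant* attributes. Consider a node of depth less than $t$ above which only relevant attributes have been tested. An untested attribute splits it into equal halves, with label means $m+\delta$ and $m-\delta$, where $m$ is the mean at the node. By strict concavity, the gain is strictly increasing in $|\delta|$.

The target depends only on $z$, the control bits, and the hidden strings of the key cells. The control bits and hidden bits are exclusive-ors of disjoint sets of at least two attributes each. So any single attribute outside $z$ is independent of $(z,g_s)$, and has $\delta=0$.

By (8), an irrelevant attribute of $z$ has $|\delta|\le c(J-1)$. If at least two relevant attributes remain untested, each has $|\delta|=cJ$. If only one remains, it has $|\delta|\ge1-2\beta>\beta\ge cJ$. In both cases a relevant attribute is selected.

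Every path of length $t$ therefore tests all the relevant attributes. Labelling the leaves by their product errs only on key cells, which have mass at most $\beta$. Majority labels do at least as well. This proves (i).

*Hardness.* Part (ii) is Lemma 2 with $|S|=M^t$.

For (iii), take noisy parity samples for a secret of weight $t$ on $N$ variables, where $M/2<N\le M$. Assign variable $v$ to position $v$ of a uniformly random group, and fill the unused positions of each sample with fresh uniform bits. With probability $t!/t^t\ge e^{-t}$, the new secret has one $1$ in each group. In that case Lemma 3 recovers it, since $r=O(\log N)$ and all rates are at least $\eta/2$. Repeat $O(e^t)=\mathrm{poly}(N)$ times, checking the candidates on fresh samples. A polynomial time learner would thus contradict Assumption 1. □

On these targets, Decatur's corrected gains reproduce the tree in (i) once the true rates are supplied. The difficulty lies entirely in not knowing $2t$ of the rates, each of which is within $\beta$ of $\eta$.
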